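# Sparse Eigenbases Are Rare: Sharp Training Requirements for Compression and Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codec that exploits $k$-sparse covariance eigenvectors in dimension $p$ is usually expected to need about $k\log p$ training vectors. It is shown here that far fewer suffice when many eigenvectors are retained, because orthogonality forces their supports to determine one another. The $p\times p$ orthogonal matrices with at most $k$ nonzeros per row and column have at most $\exp\{\frac p2\log_2k\,\ln p+O(pk\ln k)\}$ support patterns. Arbitrarily wired butterfly networks attain this count when $k$ is a power of two. As a result, the training size needed to learn $p/2$ sparse principal components is $k+\log p$, up to a factor $\log k$. Upper and lower bounds that match over a wide range are also obtained for fewer components. For $1\ll k\ll\log p$, the minimax redundancy of a codec trained on $n$ vectors is determined with its constant: it is asymptotically $(\log_2k)(\log_2p)/(2n)$ bits per entry over a specified range of $n$. No eigengap is assumed.

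## I. Introduction

Transform codecs reduce the dimension of their input and decorrelate it before quantization [2]. Both tasks call for the covariance eigenvectors, which in practice must be learned from training data. Without further structure, the number $n$ of training vectors has to grow in proportion to the dimension $p$.

Eigenvector sparsity supplies such structure [3]. Schizas and Giannakis [1] built it into dimensionality reduction (DR), denoising and transform coding, and observed the largest gains when training data are scarce. Their analysis keeps $p$ fixed while $n\to\infty$. It therefore leaves open how small $n$ can be.

For one eigenvector with $k$ nonzeros, the answer is of order $k\ln(ep/k)$ [4], [5]. Minimax rates for sparse principal component analysis (PCA) are also known when $q$ eigenvectors share a support [5], [6]. For separate supports, the lower bound of [5] again charges a logarithm per nonzero, but it requires $qk\lesssim p$. Later work has largely addressed computation; see, e.g., [7], [8]. A transform codec typically has $qk\gg p$, so the supports must overlap. In this regime the available arguments either ignore sparsity or count each support separately. They give $n\asymp k\ln(ep/k)$ at best.

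The present paper shows that separate counting is wasteful. In a sparse orthonormal basis, only $\frac12\log_2k$ of the $k$ nonzeros of an average vector need a full address. Each of the others can be located from the rest of the basis with $O(\log k)$ bits. Thus the butterfly networks used in learned fast transforms [9], [10] already have the leading-order support entropy of *all* sparse orthogonal transforms. This yields new upper and lower bounds for sparse PCA with many components, and the exact leading term of the minimax coding redundancy. The results are information-theoretic, and the estimators are not claimed to be computationally efficient.

Zero patterns of orthogonal matrices have been studied mainly through their minimum number of nonzeros [11], [12]. Their enumeration appears to be new. The potential function used below is related in spirit to Ailon's lower bound for the Fourier transform [13]. The statistical arguments use the mixture estimator of [14] and the information-area reasoning behind all-or-nothing transitions [15].

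Sec. II fixes the setting, and Sec. III counts support patterns. DR and denoising are treated in Sec. IV, and coding in Sec. V. Proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

The training vectors $x_t=s_t+w_t\in\mathbb R^p$, $t=1,\ldots,n$, consist of a signal and independent noise, so that $\Sigma_x=\Sigma_s+\Sigma_w$.

**(a1)** *The training vectors and the vector $x$ to be encoded are independent draws from $\mathcal N(0,\Sigma_x)$.*

For $2\le k\le p$, let $\mathcal O(p,q,k)$ be the set of real $p\times q$ matrices with orthonormal columns and at most $k$ nonzeros in each column and each row. The row constraint is removed in Remark 1. The *pattern* of a matrix is the multiset of its column supports. Let $N(p,q,k)$ be the number of patterns occurring in $\mathcal O(p,q,k)$.

DR with encoder $U^T$ and decoder $U$ has mean-square error (MSE)
$$J(U):=E\|x-UU^Tx\|^2 .$$
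For coding, the following source class is considered.

**(a2)** *$\Sigma_x=UDU^T$, where $U\in\mathcal O(p,p,k)$ and $D$ is diagonal with entries in $[1,\kappa]$, $\kappa\ge2$.*

This class contains permuted block diagonal covariances as in [1], and covariances diagonalized by lapped transforms with unknown ordering of the entries. Eigenvalues may be repeated.

Suppose that a quantizer's output is entropy coded using a learned density $\hat f$ in place of the true density $f$. The ideal code length then grows by at most the divergence $D(f\|\hat f)$, with equality in the high-resolution limit. The *minimax redundancy*, in nats per entry, is
$$\rho_n:=\inf_{\hat f}\ \sup_{\Sigma_x\text{ as in (a2)}}\ p^{-1}E\,D(f\|\hat f),$$
where $\hat f$ is any density computed from the $n$ training vectors.

Throughout, $c$, $C$, $C_0$ and $k_0$ are positive absolute constants, and $c,C$ may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm.

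## III. Supports of Sparse Orthonormal Bases

### A. A peeling procedure

Consider a family of nonzero, mutually orthogonal vectors, called *pieces*. The *size* of a piece is its number of nonzeros. Two moves are allowed.

- A *split* partitions the support of a piece into two nonempty sets and replaces the piece by its two restrictions. The family must remain orthogonal.
- A *deletion* removes a piece of maximum size.

**Lemma 1.** *Start from $q$ orthonormal vectors in $\mathbb C^p$ of size at most $k$, where $qk\ge p$. Any sequence of moves contains at most*
$$M:=\min\Big\{\frac p2\log_2k,\ \ \frac p2\log_2\frac{qk}p+4p\Big\}$$
*splits.*

The proof is in Apdx. A. A piece that cannot be split is held together by other pieces, so its support is cheap to describe once theirs are known. Only splits require full addresses.

### B. The number of patterns

For even $p$, a *butterfly network* starts from the standard basis $v_{0,i}=e_i$. Its $t$th layer is a perfect matching of $\{1,\ldots,p\}$. Each matched pair $i<j$, called a *gate*, sets
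$$v_{t,i}=\frac{v_{t-1,i}+v_{t-1,j}}{\sqrt2},\qquad v_{t,j}=\frac{v_{t-1,i}-v_{t-1,j}}{\sqrt2}.$$
After $L$ layers, these vectors form a member of $\mathcal O(p,p,2^L)$. The next result, proved in Apdx. B, shows that such networks are extremal.

**Proposition 1.** *For $p/k\le q\le p$,*
$$\ln N(p,q,k)\le M\ln p+7qk\ln k.\tag{1}$$
*If $k$ is a power of two, then*
$$\ln N(p,p,k)=\frac p2\log_2k\,\ln p+O(pk\ln k),\tag{2}$$
*with an absolute implied constant.*

Counting the columns separately would give $k$ in place of $\frac12\log_2k$.

**Remark 1:** Column sparsity alone implies that each row has at most $(k+1)!\,k^{k+1}$ nonzeros. Suppose that a row has more, and pad the supports through it to size $k+1$ with private dummy elements. By the sunflower lemma [16], some $k+1$ of them have all pairwise intersections equal to one set, which contains that row. Restricted to this set, the columns are $k+1$ nonzero orthogonal vectors in dimension at most $k$, a contradiction. With this bound on the rows, the proof of (1) gives remainder $O(qk^2\ln k)$. Hence the upper bounds in Secs. IV and V hold without any row constraint, after $k\ln k$ is replaced by $k^2\ln k$.

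**Remark 2:** Sparsity of both encoder and decoder does not suffice for (1). The matrix $\left[\begin{smallmatrix}I&0\\ Z&I\end{smallmatrix}\right]$ and its inverse are equally sparse, whatever the pattern of $Z$. The saving requires that the decoder be the *transpose* of the encoder, a constraint that [1] relaxes for computational reasons.

Lemma 1 also limits continuous families of transforms (Apdx. C). Here $\circ$ and the exponential act entrywise.

**Corollary 1.** *Let $U$ be a $p\times p$ unitary matrix with at most $k$ nonzeros per column. Let $\mathcal R$ be a linear space of real matrices supported on its nonzero entries. If $U\circ e^{\mathrm iR}$ is unitary for all $R\in\mathcal R$, then $\dim\mathcal R\le p+\frac p2\log_2k$.*

Row and column phases account for $2p-1$ dimensions. Thus every dephased affine family of complex Hadamard matrices of order $p$ has dimension at most $\frac p2\log_2p-p+1$. The Fourier families of [17] attain this bound when $p$ is a power of two.

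## IV. Sparse PCA With Many Components

### A. Training size

With $X=[x_1\cdots x_n]$, consider the constrained version of the criterion in [1],
$$\hat U\in\arg\min_{U\in\mathcal O(p,q,k)}\|X-UU^TX\|_F^2.\tag{3}$$
Define
$$h_+:=k\ln k+\frac pq\ln\frac{2qk}p\,\ln p,\qquad h_-:=k\ln\frac pq+\frac pq\ln\frac{2qk}p\,\ln p .$$

**Proposition 2.** *Assume (a1).*

*i) For $p/k\le q\le p$ and every $\Sigma_x$, the estimator (3) satisfies*
$$EJ(\hat U)-\min_{U\in\mathcal O(p,q,k)}J(U)\le Cq\|\Sigma_x\|\Big(\sqrt{h_+/n}+h_+/n\Big).$$

*ii) Let $\max\{k,C_0p/k\}\le q\le p/2$ and $n\le ch_-$. For every estimator $\hat U$ with $q$ orthonormal columns, there is $U\in\mathcal O(p,q,k)$ such that $EJ(\hat U)-J(U)\ge cq$ when $\Sigma_s=UU^T$ and $\Sigma_w=I$.*

The proof is in Apdx. E. In the range of ii), $h_+$ and $h_-$ have the same order if $k\le\ln p$, or if $q\le p/k^\gamma$ for a fixed $\gamma>0$. They never differ by more than a factor $O(\ln k)$. For $q=p/2$, the necessary and sufficient training sizes are of order
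$$k+\ln k\ln p\qquad\text{and}\qquad(k+\ln p)\ln k,$$
respectively. Part i) does not assume that the eigenvectors are sparse. It compares with the best sparse orthonormal transform for the actual source.

**Remark 3:** The denoising MSE is
$$E\|s-UU^Tx\|^2=J(U)-\operatorname{tr}\Sigma_w+2\operatorname{tr}(U^T\Sigma_wU).$$
In white noise, Prop. 2 therefore applies to it unchanged. In unknown colored noise, part i) holds with the extra term $2q[\lambda_{\max}(\Sigma_w)-\lambda_{\min}(\Sigma_w)]$.

### B. Well-separated butterfly subspaces

The lower bounds need many sources that are far apart, not only many patterns. Let $m\ge2$ divide the even integer $p$. Partition the outputs of an $L$-layer butterfly into groups of size $m$, and set
$$A:=\sum_{i\ne j\text{ in the same group}}v_{L,i}v_{L,j}^T,\tag{4}$$
where the sum is over ordered pairs. Then $P=(I+A)/m$ projects onto the span of the normalized group sums, which form a member of $\mathcal O(p,p/m,m2^L)$. In particular, $\operatorname{tr}A=0$, $\operatorname{tr}A^2=(m-1)p$ and $\|A\|=m-1$.

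**Lemma 2.** *For every $\epsilon\in(0,1)$ there is $L_0$ with the following property. If $L\ge L_0$ and $(m2^L)^7\le p^{\epsilon/2}$, then there are at least $p^{(1-\epsilon)Lp/2}$ matrices of the form (4) such that distinct members satisfy*
$$\operatorname{tr}(AA')\le\epsilon(m-1)p.$$

Thus near-orthogonality costs almost none of the entropy in (2). The proof is in Apdx. D.

## V. Redundancy of Sparsity-Aware Coding

**Proposition 3.** *Under (a1) and (a2), the following hold.*

*i) For all $n\ge1$,*
$$\rho_n\le\frac{\log_2k\,\ln p}{2n}+\frac{Ck\ln(k\kappa n)}n .$$

*ii) If $k\ge k_0$, then $\rho_n\ge c\min\{1,\ (k+\ln k\ln p)/n\}$.*

*iii) If $k\to\infty$, $\ln k\ln p=o(n)$ and $k\ln(k\kappa n)=o(\ln k\ln p)$, then*
$$\rho_n=(1+o(1))\,\frac{\log_2k\,\ln p}{2n}.\tag{5}$$

The proof is in Apdx. F. The conditions in iii) hold, for example, when $\kappa$ is fixed, $1\ll k\ll\ln p$ and $\ln k\ln p\ll n\le(\ln p)^{O(1)}$.

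**Remark 4:** In the range of (5), doubling the support size adds about $(\log_2p)/(2n)$ bits per entry, where separate counting predicts twice the redundancy. This is consistent with the lower bounds for one eigenvector. Compression needs accuracy only on average over the basis, and a sparse orthonormal basis cannot consist of independently placed vectors.

## VI. Concluding Remarks

Orthogonality was shown to reduce the support entropy of a sparse basis to that of a butterfly network. The product $k\log p$ in the training size thereby becomes a sum, up to logarithmic factors. For $1\ll k\ll\log p$, the leading term of the minimax redundancy was found exactly.

Two questions remain open. When $k\gg\ln p$ and $q$ is proportional to $p$, the bounds of Prop. 2 differ by up to a factor $\ln k$. It is also unknown whether a polynomial-time codec can attain these training sizes, and the hardness result in [7] suggests that it may not.

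## Appendix

### A. Proof of Lemma 1

Fix $s\ge1$ and put $\phi(a):=\log_2\min(a,s)$. For the current family $\mathcal F$, let $\sigma$ be the maximum size, with $\sigma=1$ if $\mathcal F$ is empty. Define
$$\Phi:=\sum_{v\in\mathcal F}\phi(\|v\|_0)+(p-|\mathcal F|)\,\phi(\sigma).$$
Orthogonality gives $|\mathcal F|\le p$. Hence $0\le\Phi\le p\log_2s$, and a decrease of $\sigma$ cannot increase $\Phi$.

A deletion moves one term $\phi(\sigma)$ from the sum to the last term, so it does not increase $\Phi$. A split into sizes $a$ and $b$ changes $\Phi$ by at most
$$\phi(a)+\phi(b)-\phi(a+b)-\phi(\sigma)\le\phi(a)+\phi(b)-2\phi(a+b)\le0 .$$
If $a+b\le s$, the middle expression is $\log_2[ab/(a+b)^2]\le-2$. Taking $s=k$ gives the first bound.

If $a+b>s$ and $\min(a,b)\le s/4$, the middle expression is again at most $-2$. In the remaining splits, both parts exceed $s/4$. Each original vector undergoes at most $4k/s$ of these, since its minimal descendants of size above $s/4$ have disjoint supports. The total number of splits is thus at most $\frac p2\log_2s+4qk/s$. Take $s=qk/p$. ∎

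### B. Proof of Proposition 1

*Upper bound.* Start from the columns of $U\in\mathcal O(p,q,k)$. Suppose that the support of a piece has a partition into two nonempty sets such that no other piece meets both. Then split the piece accordingly, which preserves orthogonality. If no piece has such a partition, make a deletion. Continue until nothing is left. By Lemma 1 there are at most $M$ splits.

Call a nonzero position of $U$ an *entry*. Number the entries of each row by *ports* and those of each column by *slots*, both at most $k$. An entry is named by its row and port. Each piece is a set of entries of one column. Join entries by two kinds of links.

- For each split, a *long link* joins an entry of one part to an entry of the other.
- For each deleted piece, call two of its entries adjacent if another piece present at that time, a *witness*, has entries in both of their rows. This graph is connected, since otherwise the piece would have been split. The edges of a spanning tree are its *short links*.

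The links within each column form a tree. Orient it toward a root, so that each entry is the tail of at most one link. Record the number of entries in each row. For each entry, record its slot and one of the following:

1. that it is a root;
2. for a long link, the row and port of the head;
3. for a short link, the port of the witness's entry in the tail's row, the slot of the witness's entry in the head's row, and the port of the head.

This record determines the pattern. A decoder starts with the long links. For a short link, it looks at the connected component, under the links known so far, of the witness's entry in the tail's row. If that component contains an entry with the recorded slot, the link can be resolved. Indeed, components lie within columns, so this entry is unique and its row is the head's row. The recorded port then names the head.

To see that all links are resolved, run the peeling backward and show inductively that all links inside the current pieces are resolved. Undoing a split uses a known long link. When a deletion is undone, all witnesses are already connected, so all short links of the restored piece are resolved. The final components are the columns.

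The number of records is at most
$$(k+1)^p\,[k(1+k+k^3)]^{qk}\,p^M\le k^{7qk}p^M,$$
because $k\ge2$ and $p\le qk$. This proves (1).

*Lower bound.* Let $k=2^L$. Setting one coordinate aside if necessary, take $p$ even. If $4k^2>p$, the main term of (2) is absorbed by the remainder, so assume $4k^2\le p$.

Count the butterflies in which every gate joins vectors with disjoint supports. At each layer, the support of a vector meets at most $k^2$ others. The admissible pairs between the first and last $p/2$ indices therefore form a bipartite graph of minimum degree at least $p/2-k^2\ge p/4$. It has a perfect matching, and hence at least $(p/2-k^2)!$ of them by M. Hall's theorem [18]. The logarithm of the number of such butterflies is thus at least $\frac{Lp}2\ln p-O(Lpk)$.

The two inputs of a gate lie inside a common final support. Given the final pattern and the earlier layers, a vector therefore has at most $k^3$ possible partners: choose a final support through its first coordinate, a coordinate of that support, and a vector through that coordinate. Each pattern arises from at most $k^{3Lp/2}$ butterflies, and (2) follows. ∎

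### C. Proof of Corollary 1

Regard pieces as sets of entries, and write $v^R$ for the vector that $U\circ e^{\mathrm iR}$ induces on the piece $v$. Split whenever orthogonality is preserved for every $R\in\mathcal R$, and delete otherwise. By Lemma 1, all entries are gone after at most $p+\frac p2\log_2k$ deletions. It suffices to show that each deletion lowers by at most one the dimension of $\mathcal R$ restricted to the surviving entries.

Let $v$ be the deleted piece, and let $R\in\mathcal R$ vanish on all other surviving pieces $u$. For every $R'\in\mathcal R$ and real $t$,
$$0=\langle v^{R'+tR},u^{R'}\rangle=\sum_r e^{\mathrm itr}\,\big\langle v^{R'}|_{\{R=r\}},\,u^{R'}\big\rangle ,$$
where $r$ ranges over the values of $R$ on $v$. Every coefficient must vanish. If $R$ were not constant on $v$, one of its level sets would therefore give a split. Hence the kernel of the restriction has dimension at most one. ∎

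### D. Proof of Lemma 2

Put $K=2^L$, $k=mK$ and $\delta=\epsilon^2/32$. A *wiring* consists of the $L$ matchings and the partition into groups. Draw these independently and uniformly. Let $T_t$ be the operator that averages a vector over the pairs of layer $t$, and let $\bar g$ denote the mean of the entries of $g$. For a constant $\tau=\tau(\delta)$ chosen below, call a wiring *regular* if:

- **(R1)** all but $\delta p/m^2$ rows of $A$ have entries of magnitude at most $1/K$;
- **(R2)** $\|T_t\cdots T_{t-\tau+1}g-\bar g\mathbf 1\|_1\le\delta p$ for all $g\in[0,1]^p$ and $\tau\le t\le L$.

*Step 1: A wiring is regular with probability at least $1/2$.*

A row of $A$ is a sum of terms $\pm K^{-1}e_b^T$, one for each walk from the row index to some $b$. Such a walk stays or crosses at each of the layers $1,\ldots,L$, moves to another member of its group, and then stays or crosses at layers $L,\ldots,1$. Exploring all these walks reveals at most $2mK^2$ indices. The endpoints are distinct unless an index is revisited, which has probability $O(m^2K^4/p)$. By Markov's inequality, (R1) fails with probability $O(k^4/(\delta p))$. This is below $1/4$ for large $L_0$.

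For (R2), fix $g\in[0,1]^p$ and let $V(g)$ be the empirical variance of its entries. For a random matching, $V(Tg)\le V(g)$ and $EV(Tg)\le V(g)/2$. Exchanging two indices changes $V(Tg)$ by at most $4/p$. If $V(g)\ge\delta^2/4$, Azuma's inequality for random permutations gives
$$\Pr[V(Tg)>\tfrac34V(g)]\le e^{-c\delta^4p}.$$
Let $\tau_0=\lceil\log_{4/3}(4/\delta^2)\rceil$. The variance exceeds $\delta^2/4$ after $\tau$ layers with probability at most $2^\tau e^{-c\delta^4p(\tau-\tau_0)}$. For large $\tau(\delta)$, this permits a union bound, with total probability below $1/4$, over the at most $p$ values of $t$ and a grid of mesh $\delta/4$ in $[0,1]^p$. The grid has at most $(1+4/\delta)^p$ points. Cauchy–Schwarz and rounding to the grid then give (R2).

*Step 2: A large overlap ties almost all gates.*

Fix a regular wiring with matrix $A$, and let $S_a$ be the support of row $a$ of $A$. Consider another regular wiring whose matrix satisfies $\operatorname{tr}(AA')>\epsilon(m-1)p$. Its vector $v'_{t,i}$ is $2^{-t/2}$ times a signed sum of coordinate vectors over a multiset $\mathcal L_{t,i}$ of $2^t$ *leaves*. Counting with multiplicity, define
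$$g_t(i):=\max_a\,2^{-t}|\mathcal L_{t,i}\cap S_a|\in[0,1].$$

The exceptional rows in (R1) contribute at most $\delta p$ to $\operatorname{tr}(AA')$, because $\|A\|,\|A'\|\le m$. By (4), the other rows contribute at most
$$\frac1{K^2}\sum_{i\ne j\text{ in the same group}}\ \sum_{a\in\mathcal L_{L,j}}|\mathcal L_{L,i}\cap S_a|\le(m-1)p\,\bar g_L .$$
Thus $\bar g_L\ge\epsilon/2$. Moreover, $g_t\le T'_tg_{t-1}$ entrywise, so
$$1\ge\bar g_0\ge\bar g_1\ge\cdots\ge\bar g_L\ge\epsilon/2 .$$

Call a gate $\{i,j\}$ of layer $t$ *tied* if some $S_a$ contains a leaf of each of its two inputs. At an untied gate,
$$g_t(i)=g_t(j)=\tfrac12\max\{g_{t-1}(i),g_{t-1}(j)\}.$$
Summing the resulting decreases over all layers gives
$$\sum_{\text{untied gates}}\min\{g_{t-1}(i),g_{t-1}(j)\}\le p.\tag{6}$$

For $t\ge\tau$, the inequality $g_t\le T'_t\cdots T'_{t-\tau+1}g_{t-\tau}$ and (R2) imply
$$\|g_t-\bar g_{t-\tau}\mathbf 1\|_1\le p(\delta+\bar g_{t-\tau}-\bar g_t).$$
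Hence at most $4p(\delta L+\tau)/\epsilon$ pairs $(t,i)$ with $t\ge\tau$ have $g_t(i)<\epsilon/4$. By (6), at most $4p/\epsilon$ untied gates have both input values at least $\epsilon/4$. Including the first $\tau$ layers, the number of untied gates is at most
$$\frac{\tau p}2+\frac{4p}\epsilon(\delta L+\tau+1)\le\frac{\epsilon Lp}4$$
for large $L_0$.

*Step 3: Such wirings are rare.*

Each $S_a$ has at most $mK^2$ elements, and $A$ is symmetric. Each coordinate is a leaf of at most $K$ vectors per layer. Given the earlier layers, a vector therefore has at most $K(mK^2)^2K\le k^6$ possible tied partners.

Describe each matching by repeatedly stating whether the lowest unmatched index is tied, and naming its partner. At most $(2k^6)^{Lp/2}p^{\epsilon Lp/4}$ sequences of matchings have as few untied gates as in Step 2. The total number of sequences is at least $(p/e)^{Lp/2}$. So a random wiring is regular and has overlap above $\epsilon(m-1)p$ with $A$ with probability at most
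$$(2ek^6p^{\epsilon/2-1})^{Lp/2}\le\tfrac12p^{-(1-\epsilon)Lp/2}.$$
Select regular wirings greedily, each time discarding those with large overlap. By Step 1, at least $p^{(1-\epsilon)Lp/2}$ are selected. ∎

### E. Proof of Proposition 2

*Part i).* Put $\hat\Sigma=XX^T/n$ and $Z_U=\operatorname{tr}[(\hat\Sigma-\Sigma_x)UU^T]$. The expected excess MSE is at most $E\sup_UZ_U$.

Fix one column order for each pattern. The matrices with that pattern lie in the spectral unit ball of a space of dimension at most $qk$. Up to column order, $\mathcal O(p,q,k)$ thus has a $\delta$-net of size at most
$$N(p,q,k)(3/\delta)^{qk},\qquad 0<\delta\le1.\tag{7}$$
By (1), the logarithm of (7) at $\delta=2^{-i}$ is at most $C(i+1)qh_+$.

If $\|U-V\|\le\delta$, then $UU^T-VV^T$ has norm at most $2\delta$ and rank at most $2q$. By Bernstein's inequality for Gaussian quadratic forms, the expected maximum of $W\ge2$ such increments $Z_U-Z_V$ is at most
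$$C\delta\|\Sigma_x\|\Big(\sqrt{q\ln W/n}+\ln W/n\Big).$$
Chain from the zero matrix through the nets at scales $2^{-i}$, $i\ge0$. Summing over $i$ proves i).

*Part ii).* Write $P=UU^T$ and $\hat P=\hat U\hat U^T$. The excess MSE is $\frac12\|\hat P-P\|_F^2$, and the divergence of $\mathcal N(0,I+P)$ from $\mathcal N(0,I)$ is at most $q$. By Fano's inequality, it suffices to find $\exp(cqh_-)$ admissible projectors at mutual squared Frobenius distance at least $cq$. The two terms of $h_-$ are treated separately. Put $m=2\lfloor p/(2q)\rfloor$.

For the first term, let $r=\lfloor k/2\rfloor$, and use $b=\lfloor q/r\rfloor$ disjoint blocks of $mr$ coordinates. In each block take the $r$ orthonormal columns of
$$\begin{bmatrix}(I-Z^TZ)^{1/2}\\ Z\end{bmatrix}.$$
The rows of $Z$ form $r$ groups of size $m-1$. Each column of $Z$ has one nonzero in each group, equal to $\pm\eta/\sqrt r$ with $\eta=1/30$. Any remaining columns of $U$ are fixed coordinate vectors. Then $U\in\mathcal O(p,q,k)$ whenever each $\|Z\|\le1$.

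At least half of the choices of $Z$ have $\|Z\|\le1/4$. To see this, fix the positions and a unit vector $y$, and take random signs. The entries of $Zy$ are independent and sub-Gaussian, with variance proxies at most $\eta^2/r$ that sum to $\eta^2$. Therefore $E\exp(r\|Zy\|^2/4\eta^2)\le e^{r/2}$. A $\frac12$-net of the sphere with $5^r$ points gives
$$\Pr[\|Z\|>2\sqrt{12}\,\eta]\le5^re^{-5r/2}\le\tfrac12 .$$

A choice for all blocks is a word of length $\ell=br^2$ over an alphabet of size $a=2(m-1)\ge m$. A Hamming ball of radius $\ell/10$ contains a fraction at most $a^{-0.4\ell}$ of all words. Greedy selection thus yields at least $2^{-b}a^{0.4\ell}\ge\exp(cqk\ln m)$ words that obey the norm bound and are at mutual distance at least $\ell/10$. Distinct selected words satisfy $\sum_{\text{blocks}}\|Z-Z'\|_F^2\ge cq$.

The off-diagonal part of each block of $P$ is $Z(I-Z^TZ)^{1/2}$. By its power series, on $\{\|Z\|\le1/4\}$ this differs from $Z$ by a map that is $\frac12$-Lipschitz in Frobenius norm. The projectors are therefore separated as required.

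For the second term, let $p'=mq\ge p/2$. If $k^7>p'^{1/4}$, then $\ln p=O(\ln k)$. The second term is then $O(m\ln(2k/m)\ln k)=O(k\ln m)$, and is already covered. Otherwise apply Lemma 2 in dimension $p'$, with $\epsilon=1/2$ and $L=\lfloor\log_2(k/m)\rfloor$. Here $L\ge L_0$ if $C_0$ is large. This gives $p'^{Lp'/4}$ projectors with
$$\|P-P'\|_F^2=\frac2{m^2}\big[(m-1)p'-\operatorname{tr}(AA')\big]\ge\frac q2 .\qquad∎$$

### F. Proof of Proposition 3

*Part i).* Take the net (7) with $q=p$ and $\delta=1/(\kappa n)$, and a grid of mesh $\delta$ for the eigenvalues. This gives Gaussian densities $f_1,\ldots,f_W$ with
$$\ln W\le\frac p2\log_2k\,\ln p+Cpk\ln(k\kappa n).$$
Every $\Sigma_x$ in (a2) is within $3/n$ in spectral norm of one of their covariances $\Sigma_i$. Both matrices dominate $I$, so
$$D(f\|f_i)\le\tfrac12\|\Sigma_x-\Sigma_i\|_F^2\le\frac{9p}{2n^2}.$$
As in [14], let $\bar f$ be the uniform mixture of the products $f_i^{\otimes(n+1)}$, and put
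$$\hat f=\frac1{n+1}\sum_{t=0}^n\bar f(\cdot\mid x_1,\ldots,x_t).$$
Convexity and the chain rule give
$$(n+1)\,ED(f\|\hat f)\le D(f^{\otimes(n+1)}\|\bar f)\le\ln W+(n+1)\min_iD(f\|f_i),$$
which proves i).

*A general lower bound.* Fix $\epsilon\le10^{-3}$. Let $\mathcal A$ be a family of traceless symmetric orthogonal matrices, each diagonalized by a member of $\mathcal O(p,p,k)$. Suppose that distinct members satisfy $\operatorname{tr}(AA')\le\epsilon p$, and that $H=\ln|\mathcal A|$ is large in terms of $\epsilon$. The claim is that
$$p\rho_n\ge(1-16\sqrt\epsilon)\,\frac H{n'},\qquad n':=\lceil(1+\sqrt\epsilon)n\rceil,\qquad\text{whenever }n\ge\frac{8H}{\epsilon p}.\tag{8}$$

Let $f_A$ be the density of $\mathcal N(0,I+\theta A)$, and $f_0$ that of $\mathcal N(0,I)$. Then
$$G:=D(f_A\|f_0)=-\tfrac p4\ln(1-\theta^2)\ge\tfrac p4\theta^2 .$$
Choose $\theta$ so that $(1-6\epsilon)n'G=H$. The condition on $n$ gives $\theta^2\le\epsilon$. After scaling by $(1-\theta)^{-1}$, all these sources satisfy (a2).

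Let $\Lambda_A$ be the log-likelihood ratio of $f_A$ to $f_0$ on $n'$ samples. Under $f_A$, it has mean $n'G$ and variance $n'p\theta^2/2\le2n'G$. For $A'\ne A$, Gaussian integration and the series for the logarithm give
$$E_Ae^{\Lambda_{A'}}=\det(I-\theta^2AA')^{-n'/2}\le\exp\{\tfrac12n'p(\epsilon\theta^2+\theta^4)\}\le e^{4\epsilon n'G}.$$
Decode by selecting a member whose log-likelihood ratio is at least $(1-\epsilon)n'G$. By the Chebyshev and Markov inequalities, the error probability is at most
$$\frac2{\epsilon^2n'G}+e^{H-(1-5\epsilon)n'G}\le\epsilon .$$
For $A$ uniform on $\mathcal A$, Fano's inequality now yields
$$I(A;x_1,\ldots,x_{n'})\ge(1-8\epsilon)n'G .$$

The quantity $r_t=I(A;x_{t+1}\mid x_1,\ldots,x_t)$ is the smallest average divergence attainable from $t$ samples. It is therefore nonincreasing in $t$, at most $G$, and at most $p\rho_t$. By the chain rule,
$$(1-8\epsilon)n'G\le nG+(n'-n)r_n .$$
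Since $n'/(n'-n)\le2/\sqrt\epsilon$, it follows that $r_n\ge(1-16\sqrt\epsilon)G$. This proves (8).

The bound (8) may also be applied on a subset of the coordinates, with the others independent and known.

*Part iii).* Set one coordinate aside if $p$ is odd. Apply Lemma 2 with $m=2$ and $L=\lfloor\log_2k\rfloor-1$. Its hypotheses eventually hold, because $k\to\infty$ and $k=o(\ln p)$. Each matrix (4) is then traceless and orthogonal. It is diagonalized by the normalized sums and differences within groups, which form a member of $\mathcal O(p,p,k)$.

Keep $\lceil p^{(1-\epsilon)Lp/2}\rceil$ members. Since $\ln k\ln p=o(n)$, (8) eventually applies. Letting $\epsilon\downarrow0$ gives the lower bound in (5). The upper bound is i).

*Part ii).* Fix $\epsilon=10^{-3}$. Let $k'\in\{k-1,k\}$ be even, and let $p'\ge p/2$ be the largest multiple of $k'$ not exceeding $p$. Take $A$ block diagonal with blocks $Q_i\operatorname{diag}(I,-I)Q_i^T$, where the two identity matrices have order $k'/2$ and the $Q_i$ are independent and uniform on $SO(k')$.

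For fixed $A'$ of this form, $\operatorname{tr}(AA')$ has mean zero and is $2\sqrt{p'}$-Lipschitz in $(Q_i)$ for the Frobenius metric. A $\lambda$-Lipschitz function on a product of copies of $SO(k')$ exceeds its mean by $u$ with probability at most $\exp\{-(k'-2)u^2/(24\lambda^2)\}$ [19, Thm. 5.17]. Greedy selection therefore gives a family with $H\asymp pk$. By (8) and the monotonicity of $\rho_n$ in $n$,
$$\rho_n\ge c\min\{1,k/n\}.$$

If $k^7\le(p-1)^{\epsilon/2}$, the family used for iii) similarly gives $\rho_n\ge c\min\{1,\ln k\ln p/n\}$. Otherwise $\ln k\ln p=O(k)$, and the preceding bound suffices. ∎
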